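\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Confidence Intervals:\\ The Exact Range of Minimality under Moderate Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
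Consider confidence intervals for a cost $J(\theta)$ that use data up to time $T$ and fail with probability $O(e^{-rb_T})$, where $1\ll b_T\ll T$. Ganguly and Sutter call such an interval minimal if every competitor eventually contains it after both are inflated by a factor $\alpha_T$. They prove minimality for $\alpha_T=o(\sqrt{T/b_T})$, and $\alpha_T=\sqrt{T/b_T}$ has been reached for means of independent observations. We show that, in regular models, a minimal interval exists if and only if $\alpha_T=o(\sqrt{Tb_T})$. The comparison is made on the same sample, against arbitrary and possibly randomized competitors, and the likelihood ratio interval is minimal throughout this range. At the threshold we find the exact constraint: the normalized amount $\Delta$ by which an equally accurate competitor improves an endpoint satisfies $\EE e^\Delta\le1$ in the limit, and equality is attained. The results cover smooth parametric families, Markov chains, Ornstein--Uhlenbeck and Cox--Ingersoll--Ross processes, and non-parametric expected losses and stochastic programs.
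\end{abstract}

\section{Introduction}

A stochastic model is often fitted in order to learn one number, such as a stationary variance, a long-run average cost, or the optimal value
\begin{equation}\label{eq:SP}
J(\theta)=\min_{a\in\A}\int f(x,a)\,\theta(dx)
\end{equation}
of a stochastic program. The unknown parameter $\theta\in\Theta$ may be a vector or a probability measure. When a wrong answer is costly, one wants a confidence interval for $J(\theta)$ whose error probability decays like $e^{-rb_T}$ in the observation time $T$. Throughout, $r>0$, $1\ll b_T\ll T$ and $a_T=\sqrt{T/b_T}$.

Ganguly and Sutter \cite{GS} build such an interval from the moderate deviation principle (MDP) of an estimator. Their main result \cite[Theorem 3.13]{GS} says that it has error exponent at least $r$ and length $O(1/a_T)$, and that it is minimal: it lies inside every exponentially accurate, suitably equicontinuous competitor up to $o(1/\alpha_T)$, for each inflation factor $\alpha_T=o(a_T)$. The larger $\alpha_T$ is, the stronger the statement. In the range $\alpha_T=o(a_T)$ it does not yet separate an interval from one twice as long. The factor $\alpha_T=a_T$, which identifies the leading constant, is available for means of independent observations \cite{BV,DBJ,Ming}.

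This paper finds the exact range of $\alpha_T$. It extends beyond $a_T$ by the factor $b_T$, and thus beyond the scale $\sqrt T$ on which the endpoints themselves fluctuate. We prove that the likelihood ratio interval $\I_T^\star$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{Exact accuracy.} Each endpoint fails with probability $(\frac12+o(1))e^{-rb_T}$.
\item \emph{Minimality.} For every $\alpha_T=o(a_Tb_T)=o(\sqrt{Tb_T})$, it is minimal among all intervals whose error is locally uniformly $O(e^{-rb_T})$. For any other $\alpha_T$, no interval is minimal.
\item \emph{A sharp bound at the threshold.} An equally accurate endpoint improves on that of $\I^\star_T$ by $x\sigma/\sqrt{2rTb_T}$ with asymptotic probability at most $e^{-x}$. Here $\sigma^2$ is the efficient asymptotic variance.
\item \emph{Uniformly most accurate (UMA) property.} The probability that a number $m$ belongs to $\I_T^\star$ but not to a given competitor tends to zero uniformly in $m\in\R$.
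\end{enumerate}
In parametric models, (ii) and (iii) persist on average over $\theta$ when competitors are accurate only pointwise.

These conclusions require more than an MDP, and our hypotheses are stronger than those of \cite{GS}. We verify them, at every speed $b_T$ and for smooth nondegenerate costs, in the parametric families tabulated in \cite{GS}, in both of its diffusion models and in its non-parametric model. We also treat general smooth families, Markov chains and problem \eqref{eq:SP}. Two shorter results apply under weaker hypotheses. Proposition~\ref{prop:first} reaches $\alpha_T=a_T$ in the general MDP setting. Proposition~\ref{prop:lip} treats all locally Lipschitz costs in parametric models, at the price of a factor $\log b_T$.

\medskip\noindent\textbf{Further related work.}
The search for a least conservative bound under an exponential error constraint was initiated in robust optimization by Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK}, for $b_T=T$. For $b_T\ll T$, Bennouna and Van Parys \cite{BV} found the optimal leading constant among smooth predictors for finitely supported i.i.d.\ data. Deep, Bassamboo and Juneja \cite{DBJ} obtained first-order width bounds for means by a change of measure. The closest result is due to Ming, Ramdas, Shen, Wang and Waudby-Smith \cite[Section 5.2]{Ming}. For bounded means they show that no valid interval can move an endpoint of Gaffke's interval inward by a fixed multiple of $1/a_T$ with nonvanishing probability. Proposition~\ref{prop:gaffke} sharpens this to the exact order $1/(a_Tb_T)$. Finite-sample optimality of that interval is known among bounds that order the samples as it does \cite{BL}.

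Ermakov \cite{Erm} proved a local minimax bound, with the exact prefactor, for the error of confidence sets of fixed size around an estimator, in a range contained in $b_T\ll T^{1/3}$. His proof also averages over nearby parameters at resolution $1/(a_Tb_T)$. Oosterhoff and van Zwet \cite{OZ} and Kallenberg \cite{Kal} studied the vanishing shortcoming of likelihood ratio tests at small levels in multinomial and exponential families, a forerunner of (iv). Those results compare error probabilities, whereas (ii) and (iii) compare two random endpoints computed from one sample.

The interval $\I_T^\star$ is classical. Its non-parametric version comes from Owen's empirical likelihood \cite{Owen}; see \cite{DGN,LZ} for stochastic programs. Property (i) is a statement of saddlepoint type, familiar in parametric theory \cite{BN,Woo}, and we prove the version we need by the tilting method of \cite{BR}. Our contribution is the converse behind (ii) and (iii). Integrating over false values goes back to Pratt \cite{Pratt}, and (iii) is analogous to the competitive optimality of Shannon codes \cite{Cover}.

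\medskip\noindent\textbf{Structure.}
Section~\ref{sec:first} examines what the MDP alone provides. Section~\ref{sec:main} states the main results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:models} verifies the hypotheses in concrete models, and Section~\ref{sec:end} concludes. Two auxiliary lemmas are proved in the appendix.

\medskip\noindent\textbf{Notation.}
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $\EE[Y;E]=\EE[Y1_E]$, $|\I|$ for the length of an interval, and $B(y,\rho)$ for an open ball. Positive constants $c,C$ do not depend on $T$.

\section{Discussion of first-order approaches}\label{sec:first}

\textbf{What the rate function provides.}
In \cite{GS}, $\Theta$ lies in a normed space, and under $\PP_\theta$ the errors $a_T(\widehat\theta_T-\theta)$ satisfy a large deviation principle with speed $b_T$ and good rate function $I_\theta$. Without fattening of the sublevel sets, the proposed upper endpoint is $\bar J_T(\widehat\theta_T)$, where
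\[
\bar J_T(y)=\sup\{J(\eta):\eta\in\Theta,\ I_\eta(a_T(y-\eta))\le r\}.
\]
Under two mild extra conditions, its minimality extends to $\alpha_T=a_T$. The same holds for the lower endpoint, by passing to $-J$.

\begin{proposition}\label{prop:first}
Assume the hypotheses of \cite[Theorem 3.13]{GS}. Let $J$ be Fr\'echet differentiable at $\theta$, and suppose that $\sup\{\operatorname{dist}(v,\{I_\theta<r\}):I_\eta(v)\le r\}\to0$ as $\eta\to\theta$, the value $\eta=\theta$ included. Let $\bar H_T=J+h_T/a_T$ satisfy
\[
\limsup_{T\to\infty}\frac1{b_T}\log\PP_\theta\big(J(\theta)>\bar H_T(\widehat\theta_T)\big)\le-r,
\qquad
\limsup_{T\to\infty,\,y\to\theta}\big(h_T(y)-h_T(\theta)\big)\le0 .
\]
Then $\limsup_T a_T(\bar J_T(\theta)-\bar H_T(\theta))\le0$.
\end{proposition}

\begin{proof}
Put $w=\sup\{-J'(\theta)v:I_\theta(v)<r\}<\infty$. By \cite[Lemma 4.3]{GS}, the vectors $a_T(\theta-\eta)$ with $\eta$ feasible for $\bar J_T(\theta)$ are uniformly bounded for large $T$. Hence $\limsup_T a_T(\bar J_T(\theta)-J(\theta))\le w$.

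Suppose that $h_T(\theta)\le w-3\eps$ along a sequence. Choose $v$ with $I_\theta(v)<r$ and $J'(\theta)v<-w+\eps$. Along that sequence, uniformly for $u$ in a small ball about $v$,
\[
a_T\big(\bar H_T(\theta+u/a_T)-J(\theta)\big)\le w-3\eps+J'(\theta)u+o(1)<0 .
\]
By the large deviation lower bound, the error probability is then at least $\exp(-b_T(I_\theta(v)+o(1)))$. This contradicts the accuracy of $\bar H_T$.
\end{proof}

\noindent\textbf{What it misses.}
An error exponent does not change when $r$ is replaced by $r-\eps_T$ with $\eps_T\to0$, although the endpoints move by order $\eps_T/a_T$. To go beyond $a_T$ we therefore ask for an error of order $e^{-rb_T}$. This is the criterion announced in the introduction of \cite{GS}, while its theorems use the exponent. The difference is real.

\begin{example}[Exponential observations]\label{ex:exp}
Let $X_t$ be i.i.d.\ exponential with mean $J(\theta)=\theta$, and put $u=\sqrt{2rb_T/T}$. The interval of \cite{GS} is $[\bar X_T/(1+u),\bar X_T/(1-u)]$. Its lower endpoint fails when $\bar X_T>(1+u)\theta$. By Cram\'er's theorem, or Proposition~\ref{prop:tail} below, this has probability asymptotic to
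\[
\bar\Phi\Big(\sqrt{2T(u-\log(1+u))}\Big)\sim(4\pi rb_T)^{-1/2}\exp\Big(-rb_T+\big(\tfrac13+o(1)\big)Tu^3\Big).
\]
For $b_T=T^\gamma$ with $1/3<\gamma<1$, this is not $O(e^{-rb_T})$. Thus the interval itself has to change. We replace the quadratic rate function by the likelihood.
\end{example}

\section{Mathematical framework and main results}\label{sec:main}

Let $(\Theta,d)$ be a metric space indexing laws $\PP_\theta$, and let $\mathcal F_T$ be the $\sigma$-field of the observations up to time $T$. An \emph{interval-family} is a family $\I_T=[V_T^-,V_T^+]$. Its endpoints $V_T^-\le V_T^+$ are arbitrary extended real measurable functions of these observations and of an independent randomization. Put $q_T=\frac12e^{-rb_T}$ and
\[
e_T^+(\theta)=\frac{\PP_\theta(J(\theta)>V_T^+)}{q_T},\qquad
e_T^-(\theta)=\frac{\PP_\theta(J(\theta)<V_T^-)}{q_T},\qquad
\kappa^\pm(\theta)=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\sup_{d(\eta,\theta)<\delta}e_T^\pm(\eta).
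\]

\begin{definition}[Accurate]
An interval-family is \emph{accurate at $\theta$} if $\kappa^+(\theta)$ and $\kappa^-(\theta)$ are finite.
\end{definition}

In particular, every interval with coverage at least $1-e^{-rb_T}$ on $\Theta$ is accurate everywhere. We measure how far $\tilde\I_T$ protrudes from $\I_T$ by
\[
\ex(\tilde\I_T,\I_T)=\max\{\tilde V_T^+-V_T^+,\ V_T^--\tilde V_T^-,\ 0\},\qquad\text{with }\infty-\infty=0 .
\]

\begin{definition}[Minimal]
A family $\tilde\I_T$ that is accurate at $\theta$ is \emph{minimal at $\theta$ for the inflation factor $\alpha_T>0$} if $\alpha_T\ex(\tilde\I_T,\I_T)\to0$ in $\PP_\theta$-probability for every family $\I_T$ that is accurate at $\theta$.
\end{definition}

This is the comparison of realized intervals in \cite[Theorem 3.15(iii)]{GS}. It remains meaningful for competitors that are not functions of an estimator.

\subsection{The optimal interval-family}

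Let $D_T(\theta)\ge0$ be a data-dependent discrepancy. In a parametric model with likelihood $L_T$ we take $D_T(\theta)=T^{-1}\log(\sup L_T/L_T(\theta))$. In the non-parametric model we take the relative entropy $D_T(\theta)=\KL(\widehat\theta_T\|\theta)$, where $\widehat\theta_T$ is the empirical measure. For $s>0$ set
\[
U_T(s)=\sup\{J(\theta):D_T(\theta)\le s^2/2\},\qquad U_T(-s)=\inf\{J(\theta):D_T(\theta)\le s^2/2\},
\]
which we assume measurable. Define $z_T$ by $\bar\Phi(z_T)=q_T$, and put
\[
s_T=z_T/\sqrt T,\qquad \beta_T=z_T\sqrt T\sim\sqrt{2r}\,a_Tb_T,\qquad \I_T^\star=[U_T(-s_T),U_T(s_T)].
\]

Our assumption has three parts. The endpoints depend smoothly on a statistic. The optimizer is a least favourable parameter. Finally, the statistic has Gaussian fluctuations.

\begin{assumption}[Regular point]\label{ass}
A point $\theta_0$ is \emph{regular} if there exist neighbourhoods $\Theta_1\subset\Theta_0$ of $\theta_0$, a Banach space $\BB$, $\mathcal F_T$-measurable statistics $S_T\in\BB$, constants $\rho\in(0,\frac12]$, $s_0$, $C$, and a Lipschitz map $\mu:\Theta_0\to B(\mu(\theta_0),\rho/2)\subset\BB$, such that the following hold for all $\eta\in\Theta_0$, $0<|s|<s_0$ and $T\ge C$.
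\begin{enumerate}[label=(A\arabic*)]
\item There is a function $H$ on $B(\mu(\theta_0),\rho)\times(-s_0,s_0)$, with bounded Lipschitz derivative and $\partial_sH\ge1/C$, such that $U_T(s)=H(S_T,s)$ on $G_T=\{S_T\in B(\mu(\theta_0),\rho)\}$. We write
\[
\sigma(\eta)=\partial_sH(\mu(\eta),0),\qquad \ell_{\eta,s}=\frac{\partial_yH(\mu(\eta),s)}{\partial_sH(\mu(\eta),s)}\in\BB^*,
\]
\[
Z_\eta=\sqrt T(S_T-\mu(\eta)),\qquad \xi_{\eta,s}=\ell_{\eta,s}(Z_\eta),\qquad N_\eta=\|Z_\eta\|^2\wedge T .
\]
\item There are maps $\Gamma_s:\Theta_0\to\Theta$ with $\Gamma_s(\Theta_0)\supset\Theta_1$, $d(\Gamma_s(\eta),\eta)\le C|s|$ and $J(\Gamma_s(\eta))=H(\mu(\eta),s)$, such that on $\mathcal F_T$
\begin{equation}\label{eq:LR}
d\PP_{\Gamma_s(\eta)}=\exp\big(s\sqrt T\,\xi_{\eta,s}-Ts^2/2\big)\,d\PP_\eta .
\end{equation}
\item There is $\omega=\omega(\eta,s)>0$ with $|\omega-1|\le C|s|$ such that, for all $x\in\R$,
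\begin{gather}
|\PP_\eta(\xi_{\eta,s}\le x)-\Phi(x/\omega)|\le CT^{-1/2},\label{eq:BE}\\
\EE_\eta e^{N_\eta/C}\le C,\qquad \EE_\eta\big[e^{N_\eta/C};\,x\le\xi_{\eta,s}\le x+T^{-1/2}\big]\le CT^{-1/2}.\label{eq:joint}
\end{gather}
\end{enumerate}
We call $\theta_0$ \emph{parametrically regular} if, in addition, $\Theta_0$ is an open subset of $\R^k$ and $\Gamma_s-\mathrm{id}$ is $C|s|$-Lipschitz.
\end{assumption}

The assumption involves neither $r$ nor $b_T$. The exact identity \eqref{eq:LR} does not call for an exponential family. As Section~\ref{sec:models} shows, it is the envelope theorem for the optimization problem defining $U_T$.

Under $\PP_\theta$, define the \emph{gains} of a competitor $\I_T$ by
\[
\Delta_T^+=\frac{\beta_T}{\sigma(\theta)}\big(U_T(s_T)-V_T^+\big),\qquad
\Delta_T^-=\frac{\beta_T}{\sigma(\theta)}\big(V_T^--U_T(-s_T)\big).
\]
A gain is positive when the competitor has the tighter endpoint.

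\begin{theorem}[Minimal interval]\label{thm:main}
Let $1\ll b_T\ll T$ and let $\theta$ be regular.
\begin{enumerate}[label=(\roman*)]
\item For $\I_T^\star$ we have $e_T^\pm=1+O(1/a_T)$ uniformly near $\theta$, and $a_T|\I^\star_T|\to2\sqrt{2r}\,\sigma(\theta)$ in $\PP_\theta$-probability.
\item For every interval-family and every $K\in\R$,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\EE_\theta\exp(\Delta_T^\pm\wedge K)\le\kappa^\pm(\theta).
\end{equation}
In particular, $\limsup_T\PP_\theta(\Delta_T^\pm\ge x)\le\kappa^\pm(\theta)e^{-x}$ for every $x$.
\item For every bounded random vector $(Y^-,Y^+)$ there is an interval-family such that, at every regular point, $(\Delta_T^-,\Delta_T^+)$ converges in law to $(Y^-,Y^+)$ and $\kappa^\pm=\EE e^{Y^\pm}$. For this family, \eqref{eq:main} is an equality for all large $K$.
\item If $\alpha_T=o(a_Tb_T)$, then $\I_T^\star$ is minimal at $\theta$ for $\alpha_T$. Otherwise no interval-family is minimal at $\theta$ for $\alpha_T$.
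\end{enumerate}
\end{theorem}

\begin{theorem}[Further optimality properties]\label{thm:further}
Let $\I_T$ be an interval-family. In (i)--(iii), let $\theta$ be regular.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Admissibility.)} If $\kappa^+(\theta)\le1$ and $\Delta_T^+\wedge0\to0$ in $\PP_\theta$-probability, then $\Delta_T^+\to0$ in $\PP_\theta$-probability. The same holds for the lower endpoint.
\item \emph{(UMA.)} If $\I_T$ is accurate at $\theta$, then $\sup_{m\in\R}\PP_\theta(m\in\I_T^\star\setminus\I_T)\to0$.
\item \emph{(Logarithmic accuracy.)} If $\limsup_{T\to\infty,\,\eta\to\theta}b_T^{-1}\log\PP_\eta(J(\eta)\notin\I_T)\le-r$, then $a_T\ex(\I_T^\star,\I_T)\to0$ in $\PP_\theta$-probability.
\item \emph{(Pointwise accuracy.)} Let $O\subset\R^k$ be an open set of parametrically regular points on which $\theta\mapsto\PP_\theta$ is measurable. Let $\pi$ be an absolutely continuous probability measure on $O$. Suppose that, for a finite measurable function $\kappa$,
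\[
\limsup_{T\to\infty}e^{rb_T}\PP_\theta(J(\theta)\notin\I_T)\le\kappa(\theta)\qquad\text{for each }\theta\in O .
\]
Then, for every $K$,
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}\int\tfrac12\EE_\theta\big[e^{\Delta_T^+\wedge K}+e^{\Delta_T^-\wedge K}\big]\,\pi(d\theta)\le\int\kappa\,d\pi .
\end{equation}
Moreover, $\int\PP_\theta(\alpha_T\ex(\I_T^\star,\I_T)>\eps)\,\pi(d\theta)\to0$ for all $\eps>0$ and $\alpha_T=o(a_Tb_T)$. If $\kappa\equiv1$, then, however the error is divided between the endpoints,
\[
\limsup_{T\to\infty}\int\PP_\theta\big(|\I_T|\le|\I_T^\star|-2x\sigma(\theta)/\beta_T\big)\,\pi(d\theta)\le e^{-x}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
One cannot drop both the local uniformity in $\kappa^\pm$ and the averaging in (iv). For a Gaussian mean, follow Hodges and report $\{0\}$ in place of $\I_T^\star$ when $|\bar X_T|\le T^{-1/4}$. This adds $O(e^{-cT})$ to the error at each fixed $\theta\ne0$ and nothing at $0$. Yet at $\theta=0$ the length is zero with probability tending to one.
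\end{remark}

\subsection{The Ornstein--Uhlenbeck process}

\begin{example}\label{ex:OU}
The running example of \cite{GS} is $dY_t=-\theta Y_t\,dt+dW_t$, $Y_0=0$, with the stationary variance $J(\theta)=1/(2\theta)$. Put $A_T=\int_0^TY_t^2\,dt$ and $\widehat\theta_T=(T-Y_T^2)/(2A_T)$. The log-likelihood is quadratic, so whenever $\widehat\theta_T>z_TA_T^{-1/2}$,
\[
\I_T^\star=\Big[\frac1{2(\widehat\theta_T+z_TA_T^{-1/2})},\ \frac1{2(\widehat\theta_T-z_TA_T^{-1/2})}\Big].
\]
By Section~\ref{sec:CIR}, every $\theta>0$ is parametrically regular, with $\sigma(\theta)^2=1/(2\theta^3)$. For the speed $b_T=T^{5/11}$ used in the simulations of \cite{GS}, the range of minimality grows from $\alpha_T=o(T^{3/11})$ to $\alpha_T=o(T^{8/11})$.
\end{example}

\section{Preparation and proofs of the main results}\label{sec:proofs}

\textbf{Outline of the argument.}
\begin{itemize}
\item We first compute the error probability of $U_T(s)$ up to a factor $1+o(1)$ (Proposition~\ref{prop:tail}).
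\item We then run through the least favourable parameters whose costs lie near the upper endpoint. A parameter whose cost lies $x\sigma/\beta_T$ below that endpoint has likelihood ratio proportional to $e^x$. A competitor with gain $\Delta$ excludes all such costs with $x<\Delta$, so it pays $\int_{-\infty}^\Delta e^xdx=e^\Delta$ in averaged error (Proposition~\ref{prop:key}).
\item Both theorems follow from this inequality, and from varying $z_T$ by multiples of $1/z_T$.
\end{itemize}

Fix a regular point $\theta_0$. Assumption~\ref{ass} is preserved when $J$, $H(y,s)$ and $\Gamma_s$ are replaced by $-J$, $-H(y,-s)$ and $\Gamma_{-s}$. It therefore suffices to treat upper endpoints.

For $\eta\in\Theta_0$ we have $N_\eta\ge\rho^2T/4$ on $G_T^c$, so $\PP_\eta(G_T^c)\le Ce^{-cT}$. On $G_T$ we have $N_\eta=\|Z_\eta\|^2$, and Taylor's formula at $(\mu(\eta),s')$ gives
\begin{equation}\label{eq:taylor}
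U_T(s)-H(\mu(\eta),s')=\frac{\partial_sH(\mu(\eta),s')}{\sqrt T}\Big\{\xi_{\eta,s'}+\sqrt T(s-s')+O\Big(\frac{N_\eta+T(s-s')^2}{\sqrt T}\Big)\Big\},
\end{equation}
with a deterministic constant. Also, by the mean value theorem, for nonzero $s,s'\to0$,
\begin{equation}\label{eq:mvt}
U_T(s)-U_T(s')=\big(\sigma(\eta)+o_{\PP_\eta}(1)\big)(s-s').
\end{equation}

\begin{proposition}[Exact error probability]\label{prop:tail}
There is $c>0$ such that, uniformly in $\theta\in\Theta_1$ and $1\le z\le c\sqrt T$,
\[
\PP_\theta\big(J(\theta)>U_T(z/\sqrt T)\big)=\bar\Phi(z)\big(1+O(z/\sqrt T)\big).
\]
\end{proposition}

\begin{proof}
Put $s=z/\sqrt T$, choose $\eta\in\Theta_0$ with $\Gamma_s(\eta)=\theta$, and write $\xi=\xi_{\eta,s}$ and $N=N_\eta$. Apply \eqref{eq:taylor} with $s'=s$. For some constant $C_1$, the events $\{J(\theta)>U_T(s)\}$ and $\{\xi\le0\}$ differ only within $G_T^c\cup\{\sqrt T|\xi|\le C_1N\}$. If $c$ is small, then $\PP_\theta(G_T^c)=O(s\bar\Phi(z))$.

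Split the second exceptional event according to $j\le\sqrt T|\xi|<j+1$. On the $j$th piece, $e^{z\xi}\le e^{(j+1)s}$ and $N\ge j/C_1$. By \eqref{eq:LR} and \eqref{eq:joint}, for small $c$,
\[
\PP_\theta(\sqrt T|\xi|\le C_1N)\le e^{-z^2/2}\,\frac{2C}{\sqrt T}\sum_{j\ge0}e^{(j+1)s-j/(CC_1)}=O\big(e^{-z^2/2}T^{-1/2}\big)=O(s\bar\Phi(z)).
\]

It remains to evaluate $\PP_\theta(\xi\le0)=e^{-z^2/2}\EE_\eta[e^{z\xi};\xi\le0]$. The function $x\mapsto e^{zx}1_{\{x\le0\}}$ has total variation $2$. So \eqref{eq:BE} gives
\[
\EE_\eta[e^{z\xi};\xi\le0]=R(\omega z)+O(T^{-1/2}),\qquad R(x)=e^{x^2/2}\bar\Phi(x).
\]
Since $R(x)$ decreases and $xR(x)$ increases on $(0,\infty)$, we have $R(\omega z)=R(z)(1+O(s))$ and $T^{-1/2}=O(sR(z))$.
\end{proof}

Let $\Theta_2$ be a ball about $\theta_0$ such that the ball of twice its radius lies in $\Theta_1$. The next result is the main step. It assumes nothing about the accuracy of the competitor.

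\begin{proposition}[The price of a gain]\label{prop:key}
For all $K$ and $\eps>0$ there are finite $A$, $B$ and $T_0$ such that, for every interval-family, every $\theta\in\Theta_2$ and every $T\ge T_0$,
\begin{equation}\label{eq:key}
\EE_\theta e^{\Delta_T^+\wedge K}\le\eps+\int_{-A}^A\Big(e_T^+\big(\Gamma_{s_T+t/\sqrt T}(\theta)\big)\wedge B\Big)\varphi(t)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
The left side increases with $K$, so we may assume $K\ge1$ and $e^{-K}\le\eps/4$. By \eqref{eq:joint}, we can choose $M$ so that $E=\{N_\theta\le M\}$ satisfies $e^K\PP_\theta(E^c)\le\eps/4$. For large $T$ we have $E\subset G_T$. Write $z=z_T$, $\Delta=\Delta_T^+$ and
\[
s(t)=\frac{z+t}{\sqrt T},\qquad \theta_t=\Gamma_{s(t)}(\theta),\qquad \xi_t=\xi_{\theta,s(t)},\qquad x(t)=\frac{\beta_T}{\sigma(\theta)}\big(U_T(s_T)-J(\theta_t)\big).
\]
On $E$, the competitor's upper endpoint is below $J(\theta_t)$ exactly when $x(t)<\Delta$. That of $\I_T^\star$ is below $J(\theta_t)$ exactly when $x(t)<0$.

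\emph{Step 1: a change of variable.} By \eqref{eq:taylor}, there is $A_0=A_0(M)$ with $|x(0)|\le A_0z$ on $E$. Put $A=2A_0+2$. Below, all $o(1)$ terms are uniform over $\theta\in\Theta_2$, $|t|\le A+1$, outcomes in $E$, and competitors. Since $J(\theta_t)=H(\mu(\theta),s(t))$,
\begin{equation}\label{eq:slope}
x'(t)=-z(1+o(1)).
\end{equation}
So, on $E$ and for large $T$, the function $x$ is decreasing and maps $[-A,A]$ onto a set containing $[-K,K]$.

\emph{Step 2: the likelihood ratio.} By \eqref{eq:taylor} with $s=s_T$ and $s'=s(t)$,
\[
x(t)=z(1+o(1))\{\xi_t-t+O(T^{-1/2})\}.
\]
Since $1\ll z\ll\sqrt T$, it follows that $(z+t)(\xi_t-t)=x(t)+o(1)$ whenever $|x(t)|\le4K$. Thus, on $E\cap\{|x(t)|\le4K\}$, identity \eqref{eq:LR} reads
\begin{equation}\label{eq:LRx}
\log\frac{d\PP_{\theta_t}}{d\PP_\theta}=(z+t)\xi_t-\frac{(z+t)^2}2=\frac{t^2-z^2}2+x(t)+o(1).
\end{equation}
For $|t|\le A$ define
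\[
g(t)=z\,\EE_\theta\big[e^{x(t)};\ E,\ |x(t)|\le K,\ x(t)<\Delta\big].
\]
By \eqref{eq:LRx}, $\PP_{\theta_t}(J(\theta_t)>V_T^+)\ge(1+o(1))e^{(t^2-z^2)/2}g(t)/z$. As $q_T\sim\varphi(z)/z$, this means
\begin{equation}\label{eq:g1}
g(t)\le(1+o(1))\,\varphi(t)\,e_T^+(\theta_t).
\end{equation}

\emph{Step 3: a bound that does not involve the competitor.} Put $t'=t+2K/z$. By \eqref{eq:slope}, on $E\cap\{|x(t)|\le K\}$ we have $-4K\le x(t')<0$. Also $\theta_{t'}\in\Theta_1$ for large $T$. Proposition~\ref{prop:tail} and \eqref{eq:LRx} give
\[
(1+o(1))\frac{\varphi(z)}z=\PP_{\theta_{t'}}\big(J(\theta_{t'})>U_T(s_T)\big)\ge e^{-z^2/2-4K+o(1)}\,\PP_\theta(E,\ |x(t)|\le K).
\]
Hence $g(t)\le e^{5K}$ for large $T$. With $B=e^{5K}/\varphi(A)$, we may therefore replace $e_T^+(\theta_t)$ by $e_T^+(\theta_t)\wedge B$ in \eqref{eq:g1}.

\emph{Step 4: integration.} By Fubini's theorem and Step 1,
\begin{align*}
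\int_{-A}^Ag(t)\,dt&=(1+o(1))\,\EE_\theta\Big[\int_{-K}^Ke^x1_{\{x<\Delta\}}\,dx;\ E\Big]\\
&\ge\EE_\theta[e^{\Delta\wedge K};E]-e^{-K}-o(1)\ \ge\ \EE_\theta e^{\Delta\wedge K}-\eps/2-o(1).
\end{align*}
Together with Step 3, this proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta_0=\theta$. Part (i) follows from Proposition~\ref{prop:tail} and \eqref{eq:mvt}, since $s_T\sim\sqrt{2r}/a_T$.

(ii) The parameters on the right of \eqref{eq:key} tend to $\theta$ uniformly in $|t|\le A$. So the upper limit of the right side is at most $\eps+\kappa^+(\theta)$, and we let $\eps\downarrow0$. The tail bound is Markov's inequality with $K=x$.

(iii) Take $(Y^-,Y^+)$ independent of the data. For large $T$ set
\[
V_T^\pm=U_T\big(\pm(s_T-Y^\pm/\beta_T)\big).
\]
By \eqref{eq:mvt}, $\Delta_T^\pm\to Y^\pm$ in probability. Moreover, $\bar\Phi(z_T-y/z_T)/\bar\Phi(z_T)\to e^y$ uniformly for bounded $y$. Applying Proposition~\ref{prop:tail} conditionally on $Y^\pm$ shows that $e_T^\pm\to\EE e^{Y^\pm}$ uniformly near each regular point.

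(iv) We have $\ex(\I_T^\star,\I_T)=\sigma(\theta)\max\{\Delta_T^+,\Delta_T^-,0\}/\beta_T$. For an accurate competitor the maximum is bounded in probability by (ii). This proves minimality when $\alpha_T=o(\beta_T)$.

Conversely, let $\tilde\I_T$ be any family that is accurate at $\theta$, with gain $\tilde\Delta_T^+$ and constant $\tilde\kappa^+$. Choose $x$ with $\tilde\kappa^+(\theta)e^{1-x}<1/2$. Let $\I_T$ be the accurate, nonrandomized family from (iii) with $Y^\pm\equiv x$. By (ii), for all large $T$,
\[
\frac{\beta_T}{\sigma(\theta)}(\tilde V_T^+-V_T^+)=\Delta_T^+-\tilde\Delta_T^+\ge\frac12
\]
with probability at least $1/2$. So $\tilde\I_T$ is not minimal if $\limsup_T\alpha_T/\beta_T>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:further}]
(i) For $0<\delta\le1$, the hypothesis gives $\EE_\theta e^{\Delta_T^+\wedge1}\ge1-o(1)+(e^\delta-1)\PP_\theta(\Delta_T^+\ge\delta)$. Now apply \eqref{eq:main}.

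(ii) Suppose $m\in\I_T^\star\setminus\I_T$ and both gains are at most $K$. Then $m$ lies within $K\sigma(\theta)/\beta_T=o(T^{-1/2})$ of an endpoint of $\I_T^\star$. By \eqref{eq:taylor} and \eqref{eq:BE}, each of $\sqrt T\,(U_T(\pm s_T)-H(\mu(\theta),\pm s_T))$ converges in law to $\mathcal N(0,\sigma(\theta)^2)$. Hence this event has probability $o(1)$, uniformly in $m$. The upper limit of the supremum is therefore at most $(\kappa^+(\theta)+\kappa^-(\theta))e^{-K}$, and $K$ is arbitrary.

(iii) The competitor is accurate for every rate $r'<r$, so Theorem~\ref{thm:main}(iv) applies with $r'$. By \eqref{eq:mvt}, the optimal endpoints for $r$ and $r'$ differ by $(\sqrt{2r}-\sqrt{2r'}+o_{\PP_\theta}(1))\sigma(\theta)/a_T$. Let $r'\uparrow r$.

(iv) Countably many balls of the type $\Theta_2$ cover $O$, and the integrand in \eqref{eq:avg} is bounded. So we may assume that $\pi$ is concentrated on one such ball. As $s\to0$, the bi-Lipschitz maps $\Gamma_s$ converge uniformly to the identity, with Jacobians $1+O(|s|)$ almost everywhere. Hence the image of $\pi$ under $\Gamma_s$ converges to $\pi$ in total variation. Indeed, this follows by a change of variables for continuous compactly supported densities, and then in general by approximation in $L^1$. Integrating \eqref{eq:key} and its lower counterpart yields
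\[
\int\EE_\theta e^{\Delta_T^\pm\wedge K}\,d\pi\le\eps+\int(e_T^\pm\wedge B)\,d\pi+o(1).
\]
By hypothesis, $\limsup_T(e_T^++e_T^-)\le2\kappa$ pointwise. The truncation at $B$ permits the reverse Fatou lemma, which gives \eqref{eq:avg}.

Apply \eqref{eq:avg} to $\pi$ conditioned on $\{\kappa\le n\}$ and let $n\to\infty$. This shows that the gains are bounded above in probability under $\pi(d\theta)\PP_\theta$, which is the second claim. Finally, on $G_T$ the event in the last claim implies $\Delta_T^++\Delta_T^-\ge2x$. If $e^K\ge2e^x$, this in turn implies $e^{\Delta_T^+\wedge K}+e^{\Delta_T^-\wedge K}\ge2e^x$. Markov's inequality completes the proof.
\end{proof}

\section{Model classes}\label{sec:models}

We now verify Assumption~\ref{ass}, shrinking neighbourhoods and $s_0$ without further comment. The letter $Q$ denotes a compact convex Euclidean set with nonempty interior, and $\BB=C^3(Q)$. We use that the evaluation map $(y,p)\mapsto y(p)$ is of class $C^j$ on $C^j(Q)\times\operatorname{int}Q$. The next two lemmas handle (A3) and are proved in the appendix.

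\begin{lemma}\label{lem:split}
Suppose that the law of $Z_\eta$ under $\PP_\eta$ is bounded above by a sum of at most $C$ convolutions $\nu_1*\nu_2$ of probability measures. Suppose that each factor $\nu$ satisfies
\[
\int e^{(\|y\|^2\wedge T)/C}\,\nu(dy)\le C,\qquad \sup_x\nu\big(x\le\ell_{\eta,s}\le x+T^{-1/2}\big)\le CT^{-1/2}.
\]
Then \eqref{eq:joint} holds with a larger constant.
\end{lemma}

\begin{lemma}\label{lem:iid}
Let the $X_t$ be i.i.d., $S_T=T^{-1}\sum_{t\le T}\psi(X_t)$ and $\mu(\eta)=\EE_\eta\psi(X_1)$. Suppose that $\sup_{\eta\in\Theta_0}\EE_\eta\exp(c\|\psi(X_1)\|_{C^4(Q)})<\infty$. Then (A1) and (A2) imply (A3).
\end{lemma}

\subsection{Smooth parametric models}

In a parametric model we take the whole normalized log-likelihood function as the statistic.

\begin{proposition}\label{prop:par}
Let $\Theta\subset\R^k$, let the laws be mutually absolutely continuous on each $\mathcal F_T$, and let $\theta_0\in\operatorname{int}Q$ with $Q\subset\Theta$. Put $S_T=T^{-1}\log L_T|_Q$ and assume:
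\begin{enumerate}[label=(\alph*)]
\item $S_T\in C^3(Q)$, and either $Q=\Theta$, or $\Theta$ is convex and $\log L_T$ is concave;
\item $\mu:\Theta_0\to C^3(Q)$ is Lipschitz, $\mu(\eta)$ is maximized at $\eta$, and $\theta_0$ is the only maximizer of $\mu(\theta_0)$, with negative definite Hessian $-F$ there;
\item $J$ is $C^2$ near $\theta_0$ and $\nabla J(\theta_0)\ne0$.
\end{enumerate}
Then (A1) and (A2) hold, $\Gamma_s-\mathrm{id}$ is $C|s|$-Lipschitz, $\sigma(\theta_0)^2=\nabla J(\theta_0)^\top F^{-1}\nabla J(\theta_0)$, and
\begin{equation}\label{eq:ellpar}
\ell_{\eta,s}(w)=\big(w(\Gamma_s(\eta))-w(\eta)\big)/s .
\end{equation}
\end{proposition}

\begin{proof}
Every $y$ near $\mu(\theta_0)$ has a unique maximizer $p=p(y)$, which is $C^1$ in $y$, and $y(p)-y(\theta)\ge c|\theta-p|^2$ on $Q$. For small $s$, the set $\{y\ge y(p)-s^2/2\}$ thus lies within $C|s|$ of $p$, in the interior of $Q$. For $y=S_T$ it equals $\{D_T\le s^2/2\}$, by (a).

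Maximize $J$ over this set if $s>0$, and minimize it if $s<0$. Since $\nabla J\ne0$, every optimizer $p+sv$ lies on the boundary, where $\nabla y\neq0$. The Lagrange condition and the constraint can be written, for some $\lambda>0$, as
\begin{equation}\label{eq:lagr}
-\int_0^1\nabla^2y(p+usv)v\,du=\lambda\nabla J(p+sv),\qquad
-\int_0^1(1-u)\,v^\top\nabla^2y(p+usv)v\,du=\frac12 .
\end{equation}
These equations are $C^1$ in $(y,s,v,\lambda)$, also at $s=0$. At $(y,s)=(\mu(\theta_0),0)$ they become $Fv=\lambda\nabla J$ and $v^\top Fv=1$. This system has exactly one solution with $\lambda>0$, for which $\lambda^{-2}=\nabla J^\top F^{-1}\nabla J$. Its Jacobian in $(v,\lambda)$ is invertible there, because $v^\top\nabla J\ne0$. The implicit function theorem gives a locally unique $C^1$ solution $(v,\lambda)(y,s)$. The pairs $(v,\lambda)$ belonging to optimizers are bounded, and they converge to the above solution as $(y,s)\to(\mu(\theta_0),0)$. So they coincide with $(v,\lambda)(y,s)$ near that point.

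Set $H(y,s)=J(p+sv)$. Differentiate $y(p)-y(p+sv)=s^2/2$, using $\nabla y(p)=0$ and $\nabla y(p+sv)=-s\lambda\nabla J(p+sv)$. This gives
\[
\partial_sH=\frac1\lambda,\qquad \partial_yH(w)=\frac{w(p+sv)-w(p)}{\lambda s}=\frac1\lambda\int_0^1\nabla w(p+usv)^\top v\,du .
\]
The formulas extend to $s=0$ by continuity and are locally Lipschitz in $(y,s)$. This proves (A1).

Put $\Gamma_s(\eta)=\eta+sv(\mu(\eta),s)$. Then \eqref{eq:ellpar} holds and $\Gamma_s-\mathrm{id}$ is $C|s|$-Lipschitz. By the contraction principle, $\Gamma_s(\Theta_0)$ contains a fixed neighbourhood of $\theta_0$. Finally, $\mu(\eta)$ drops by $s^2/2$ from $\eta$ to $\Gamma_s(\eta)$. Hence the log-likelihood ratio is
\[
T\big(S_T(\Gamma_s(\eta))-S_T(\eta)\big)=-Ts^2/2+s\sqrt T\,\ell_{\eta,s}(Z_\eta),
\]
which is \eqref{eq:LR}.
\end{proof}

Consider i.i.d.\ observations from an identifiable family of positive densities $p_\theta$, with nonsingular Fisher information at $\theta_0$. Put $\psi(x)(\theta)=\log(p_\theta(x)/p_{\theta_0}(x))$. Assume (a), (c) and $\EE_{\theta_0}\exp(c\|\psi(X_1)\|_{C^4(Q)})<\infty$. Since $p_\eta\le p_{\theta_0}\exp(C|\eta-\theta_0|\,\|\psi\|_{C^4})$, the moment bound is locally uniform for a smaller $c$, and we may differentiate under the integral. So $\mu(\eta)=\EE_\eta\psi(X_1)$ satisfies (b), with $F$ the Fisher information. By Lemma~\ref{lem:iid}, $\theta_0$ is parametrically regular.

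This covers every minimal exponential family with open natural parameter space. In particular it covers the seven families in \cite[Table 1]{GS} and the interior of the finite-state model of \cite{BV}.

\subsection{Cox--Ingersoll--Ross and Ornstein--Uhlenbeck processes}\label{sec:CIR}

Let $dX_t=(\delta-\theta X_t)\,dt+\varsigma\sqrt{X_t}\,dW_t$ with $X_0=0$, known $\delta,\varsigma>0$ and unknown $\theta>0$.

\begin{proposition}
Every $\theta_0>0$ at which $J$ satisfies (c) is parametrically regular.
\end{proposition}

\begin{proof}
Put $A_T=\int_0^TX_t\,dt$. By Girsanov's theorem, $\log L_T(\theta)=\varsigma^{-2}\{\theta(\delta T-X_T)-\theta^2A_T/2\}$. Proposition~\ref{prop:par} applies with $\mu(\eta)(\theta)=\delta\varsigma^{-2}(\theta-\theta^2/(2\eta))$. Here $v^2=\varsigma^2\eta/\delta$ and
\[
\xi_{\eta,s}=-\frac{v}{\varsigma^2\sqrt T}\Big\{X_T+\Big(\eta+\frac{sv}2\Big)\Big(A_T-\frac{\delta T}\eta\Big)\Big\},\qquad
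\|Z_\eta\|\le C\,\frac{X_T+|A_T-\delta T/\eta|}{\sqrt T}.
\]

It remains to prove (A3). A sum of independent such processes with constants $\delta_1,\delta_2$ and the same $\eta,\varsigma$ is again such a process, with constant $\delta_1+\delta_2$. This is the additivity of squared Bessel processes \cite[Chapter XI, \S1]{RY} after a deterministic change of time and scale. For $\delta=\varsigma^2/4$, the process $X$ has the law of the square of $\frac\varsigma2\int_0^te^{-\eta(t-u)/2}dW_u$.

For a finite positive measure $m$ on $[0,T]$, let $\lambda_j$ be the covariance eigenvalues of this Gaussian process in $L^2(m)$. Use the Karhunen--Lo\`eve expansion, and raise the Laplace transform to the power $4\delta/\varsigma^2$. This shows that
\[
\int X\,dm\ \overset{d}{=}\ \sum_j\lambda_j\chi_j,
\]
where the $\chi_j$ are independent chi-square variables with $4\delta/\varsigma^2$ degrees of freedom. Let $m$ be a combination, with bounded nonnegative coefficients, of Lebesgue measure and the unit mass at $T$. Then the $\lambda_j$ are bounded uniformly in $T$, because the covariance decays exponentially.

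For $u\le t$ we have
\[
\EE_\eta X_t=\frac\delta\eta(1-e^{-\eta t}),\qquad \operatorname{Cov}_\eta(X_u,X_t)=\frac{\delta\varsigma^2}{2\eta^2}(1-e^{-\eta u})^2e^{-\eta(t-u)} .
\]
Hence $A_T$ has mean $\delta T/\eta+O(1)$ and variance $\delta\varsigma^2T/\eta^3+O(1)$. Likewise $\xi_{\eta,s}$ has mean $O(T^{-1/2})$ and variance $\omega^2+O(1/T)$, where $\omega=1+sv/(2\eta)$. The series representing $\xi_{\eta,s}$ has Lyapunov ratio $O(T^{-1/2})$, so the Berry--Esseen theorem gives \eqref{eq:BE}. Bernstein's inequality for the series representing $A_T$ and $X_T$ gives $\EE_\eta e^{N_\eta/C}\le C$.

Both estimates also hold with $\delta/2$ in place of $\delta$, and the corresponding functional $\ell_{\eta,s}$ has the same form. So Lemma~\ref{lem:split} applies to the decomposition of $X$ into two independent processes with constant $\delta/2$.
\end{proof}

In Example~\ref{ex:OU}, $X=Y^2$ is such a process with $\delta=1$, $\varsigma=2$ and parameter $2\theta$. The likelihood of the full path of $Y$ equals that of $X$. So the conclusion holds there too, with competitors allowed to use all of $Y$.

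\subsection{Markov chains}

Let $\Theta$ be the set of transition matrices with positive entries on a finite state space, and let $X_0$ be fixed. Write $\varpi(\theta)$ for the stationary law. The log-likelihood is concave, and Proposition~\ref{prop:par} applies with $\mu(\eta)(\theta)=\sum_{i,j}\varpi_i(\eta)\eta_{ij}\log\theta_{ij}$.

By \eqref{eq:ellpar}, $\sqrt T\xi_{\eta,s}$ is the centred sum of $g(X_{t-1},X_t)$, where
\[
g(i,j)=s^{-1}\log(1+sv_{ij}/\eta_{ij})=v_{ij}/\eta_{ij}+O(|s|).
\]
The leading terms are martingale differences, and their stationary variance is $1+O(|s|)$ by \eqref{eq:lagr}. So the asymptotic variance $\omega^2$ is $1+O(|s|)$.

We now use Nagaev's spectral method \cite{Nag}. For any bounded $g$, perturb the Perron eigenvalue $e^{\Lambda(\zeta)}$ of the matrix $(\eta_{ij}e^{\zeta g(i,j)})$. It follows that a sum of $n$ terms has moment generating function $\exp(n\Lambda(\zeta)+O(|\zeta|))$ for complex $|\zeta|\le c$, with $\Lambda$ analytic. This holds uniformly in the initial state, in $\eta\in\Theta_0$ and over bounded sets of $g$. Esseen's smoothing inequality gives \eqref{eq:BE}. Chernoff's bound for the transition counts gives $\EE_\eta e^{N_\eta/C}\le C$.

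The same estimates apply to each half of the path. By the Markov property, the joint law of the two halves is bounded by the sum, over the middle state $j$, of the product laws in which the second half starts afresh at $j$. Lemma~\ref{lem:split} gives \eqref{eq:joint}. Thus every point satisfying (c) is parametrically regular. This includes long-run average costs $J(\theta)=\sum_i\varpi_i(\theta)f(i)$ wherever their gradient is nonzero.

\subsection{Non-parametric i.i.d.\ model and stochastic programs}

Let $\Theta$ be the set of all probability measures on a standard Borel space, with the total variation metric. Let $J$ be given by \eqref{eq:SP}, where $\A$ is compact and convex with nonempty interior, $f$ is measurable with values in $[0,1]$, and $\sup_x\|f(x,\cdot)\|_{C^4(\A)}<\infty$. Write $f_a=f(\cdot,a)$.

\begin{proposition}\label{prop:np}
Suppose that $a\mapsto\int f_a\,d\theta_0$ has a unique minimizer $a_0$, which is interior and has positive definite Hessian. If $\Var_{\theta_0}f_{a_0}>0$, then $\theta_0$ is regular and $\sigma(\theta_0)^2=\Var_{\theta_0}f_{a_0}$. For an expected loss $J(\theta)=\int f\,d\theta$ with $f$ bounded and measurable, every $\theta_0$ with $\Var_{\theta_0}f>0$ is regular.
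\end{proposition}

\begin{proof}
For the expected loss, rescale $f$ and omit the variable $a$ from what follows. Let $Q=[-\frac12,\frac12]\times\A$ and
\[
\psi(x)(\tau,a)=\frac{f_a(x)}{1-\tau f_a(x)},\qquad \mu(\eta)=\int\psi\,d\eta,\qquad S_T=\mu(\widehat\theta_T).
\]

\emph{Step 1: construction of $H$.} For $(y,\tau,a)$ near $(\mu(\theta_0),0,a_0)$ put
\[
\mathcal K(y,\tau,a)=\log(1+\tau y(\tau,a))-\int_0^\tau y(u,a)\,du .
\]
Since $\partial_\tau\mathcal K=\tau(\partial_\tau y-y^2)/(1+\tau y)$, we can write $\mathcal K=\tau^2\mathcal V/2$, where $\mathcal V$ is $C^2$ and $\mathcal V(\mu(\eta),0,a)=\Var_\eta f_a$. So the equation $s=\tau\sqrt{\mathcal V}$ defines a $C^2$ function $\tau(y,s,a)$. With this $\tau$, put
\[
h(y,s,a)=\frac{y(\tau,a)}{1+\tau y(\tau,a)} .
\]
We have $h(y,0,a)=y(0,a)$. Hence, for $(y,s)$ near $(\mu(\theta_0),0)$, the function $h(y,s,\cdot)$ is strictly convex on a small ball $\A_0$ about $a_0$. It has a critical point $a(y,s)$ there, which is $C^1$ in $(y,s)$. The function $H(y,s)=h(y,s,a(y,s))$ has derivative $\partial_{(y,s)}h$, evaluated at $a(y,s)$. It is therefore $C^2$.

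Differentiate the identity $-\log(1-\tau h)-\int_0^\tau y(u,a)\,du=s^2/2$. The coefficient of $d\tau$ vanishes, and we obtain
\begin{equation}\label{eq:env}
\frac{\tau\,dh}{1-\tau h}=s\,ds+\int_0^\tau\big\{dy(u,a)+\nabla_ay(u,a)^\top da\big\}\,du .
\end{equation}
In particular, $\partial_sH(\mu(\theta_0),0)^2=\Var_{\theta_0}f_{a_0}$ and $\ell_{\eta,s}(w)=s^{-1}\int_0^\tau w(u,a)\,du$.

\emph{Step 2: $H$ is the endpoint.} Let $y=\mu(\eta)$ be near $\mu(\theta_0)$, where $\eta$ is any probability measure, possibly $\widehat\theta_T$. For $a\in\A_0$ define
\begin{equation}\label{eq:tilt}
d\gamma_a=\frac{1-\tau h}{1-\tau f_a}\,d\eta .
\end{equation}
Note that $\int_0^\tau y(u,a)\,du=-\int\log(1-\tau f_a)\,d\eta$. Direct computation and \eqref{eq:env} show that $\gamma_a$ is a probability measure with
\[
\int f_a\,d\gamma_a=h,\qquad \KL(\eta\|\gamma_a)=s^2/2,\qquad \int\nabla_af_a\,d\gamma_a=\nabla_ah .
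\]
For any $\theta$, the variational formula for relative entropy gives
\[
\KL(\eta\|\theta)\ge\int\log(1-\tau f_a)\,d\eta-\log\Big(1-\tau\int f_a\,d\theta\Big),
\]
with equality at $\theta=\gamma_a$. So $h$ is the maximum (if $s>0$) or minimum (if $s<0$) of $\int f_a\,d\theta$ over the ball $\{\theta:\KL(\eta\|\theta)\le s^2/2\}$.

By Pinsker's inequality, every $\theta$ in this ball satisfies $\|\mu(\theta)-y\|\le C|s|$. Therefore $a\mapsto\int f_a\,d\theta$ is strictly convex on $\A_0$ and attains its global minimum inside $\A_0$. Put $\Gamma_s(\eta)=\gamma_{a(y,s)}$. Since $\nabla_ah=0$ at $a(y,s)$, we get $J(\Gamma_s(\eta))=H(y,s)$. For $s>0$ and $\theta$ in the ball, $J(\theta)\le\int f_{a(y,s)}\,d\theta\le H(y,s)$. For $s<0$, $J(\theta)\ge\min_{\A_0}h(y,s,\cdot)=H(y,s)$. Taking $\eta=\widehat\theta_T$ proves (A1).

\emph{Step 3: least favourable laws.} Let $\eta\in\Theta_0$. By \eqref{eq:tilt}, $d(\Gamma_s(\eta),\eta)\le C|s|$, and the log-likelihood ratio equals
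\[
-Ts^2/2-T\int\log(1-\tau f_a)\,d(\widehat\theta_T-\eta)=-Ts^2/2+s\sqrt T\,\xi_{\eta,s}.
\]
To see that $\Gamma_s$ covers a neighbourhood, take $\theta$ near $\theta_0$, with minimizer $a$. Define $d\eta_\tau=\frac{1-\tau f_a}{1-\tau J(\theta)}\,d\theta$. By continuity, $\tau\sqrt{\mathcal V(\mu(\eta_\tau),\tau,a)}$ takes any given small value $s$ at some $|\tau|\le C|s|$. For $\eta=\eta_\tau$, formula \eqref{eq:tilt} returns $\gamma_a=\theta$. Then $\nabla_ah=\int\nabla_af_a\,d\theta=0$, so $a=a(\mu(\eta),s)$ and $\Gamma_s(\eta)=\theta$. This proves (A2), and Lemma~\ref{lem:iid} gives (A3).
\end{proof}

The coverage of $\I_T^\star$ is exact only asymptotically. For the mean of observations in $[0,1]$, the same optimality can be had with finite-sample validity. Let $(W_0,\dots,W_T)$ be uniform on the simplex. Given the data, Gaffke's interval has as upper endpoint the $(1-q_T)$-quantile of $W_0+\sum_{t\ge1}W_tX_t$, and as lower endpoint the $q_T$-quantile of $\sum_{t\ge1}W_tX_t$. By a theorem of Vlassis and Thomas, it satisfies $e_T^\pm(\theta)\le1$ for all $T$ and $\theta$; see \cite[Theorems 2.1 and 4.1]{Ming}.

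\begin{proposition}\label{prop:gaffke}
If $\Var_\theta X_1>0$, both gains of Gaffke's interval tend to zero in $\PP_\theta$-probability. Hence it is minimal for every $\alpha_T=o(a_Tb_T)$, and \eqref{eq:main} also holds for gains measured from its endpoints.
\end{proposition}

\begin{proof}
Fix $x\in\R$, and put $z=z_T+x/z_T$ and $m=U_T(z/\sqrt T)$. Work on $G_T$, and use \eqref{eq:tilt} with $\eta=\widehat\theta_T$. Put $\lambda=\tau/(1-\tau m)$, $c_0=1-m$ and $c_t=X_t-m$. Then $\lambda\sqrt T/z\to1/\sigma(\theta)$ in probability, and
\[
\sum_{t=1}^T\log(1-\lambda c_t)=\frac{z^2}2,\qquad \sum_{t=1}^T\frac{c_t}{1-\lambda c_t}=0 .
\]
Let $E_0,\dots,E_T$ be independent standard exponential variables. Conditionally on the data, exponential tilting gives
\[
\PP\Big(W_0+\sum_{t\ge1}W_tX_t>m\Big)=\PP\Big(\sum_{t\ge0}c_tE_t>0\Big)=\frac{e^{-z^2/2}}{1-\lambda c_0}\,\EE[e^{-\lambda\Sigma};\Sigma>0],\qquad \Sigma=\sum_{t\ge0}\frac{c_tE_t}{1-\lambda c_t}.
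\]
The sum $\Sigma$ has bounded coefficients, mean $O(1)$ and variance $T(\sigma(\theta)^2+o_{\PP_\theta}(1))$. As in the proof of Proposition~\ref{prop:tail}, the Berry--Esseen theorem shows that the displayed probability is $\bar\Phi(z)(1+o_{\PP_\theta}(1))=q_T(e^{-x}+o_{\PP_\theta}(1))$.

Taking $x=\pm\eps$ traps Gaffke's upper endpoint between $U_T(s_T-\eps/\beta_T)$ and $U_T(s_T+\eps/\beta_T)$, with probability tending to one. Now use \eqref{eq:mvt}. For the lower endpoint, replace $X_t$ by $1-X_t$.
\end{proof}

\subsection{Nonsmooth costs}

In the parametric models above, a slightly larger radius accommodates every locally Lipschitz cost.

\begin{proposition}\label{prop:lip}
Assume (a) and (b) of Proposition~\ref{prop:par} and the first bound in \eqref{eq:joint}. Let $J$ be Lipschitz near $\theta_0$, and put $c_T^\pm=rb_T\pm(k+1)\log b_T$. Then the closed convex hull of $\{J(\theta):TD_T(\theta)\le c_T^+\}$ is accurate at $\theta_0$, and it is minimal there for every $\alpha_T=o(a_Tb_T/\log b_T)$.
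\end{proposition}

\begin{proof}
Let $\theta$ be near $\theta_0$ and write $\Lambda=TD_T$. With $\PP_\theta$-probability $1-O(e^{-rb_T})$ we have $\|Z_\theta\|\le C\sqrt{b_T}$, and we work on this event. For a large constant $M$, the ball $B(\theta,M/a_T)$ then contains $\{\Lambda\le c_T^+\}$. On this ball $\Lambda$ is convex and $|\nabla\Lambda|\le C_1a_Tb_T$. Take a deterministic $1/(a_Tb_T)$-net of the ball with $O(b_T^k)$ points.

If $\Lambda(\theta)>c_T^+$, some net point $\eta$ has $L_T(\eta)/L_T(\theta)\ge e^{c_T^+-C_1}$. By Markov's inequality and a union bound, this has probability $O(e^{-rb_T})$. This proves accuracy.

Now let $\theta=\theta_0$ and let $\I_T$ be accurate there. For each net point $\eta$,
\[
\PP_\theta\big(\Lambda(\eta)\le c_T^-,\ J(\eta)\notin\I_T\big)\le e^{c_T^-}\PP_\eta(J(\eta)\notin\I_T)=O(b_T^{-k-1}).
\]
So, with probability tending to one, $\I_T$ contains $J(\eta)$ for all net points with $\Lambda(\eta)\le c_T^-$. Contract $\{\Lambda\le c_T^+\}$ towards the minimizer of $\Lambda$ by the factor $(c_T^--C_1)/c_T^+$. By convexity, the image lies in $\{\Lambda\le c_T^--C_1\}$. Hence every point of $\{\Lambda\le c_T^+\}$ is within $O(\log b_T/(a_Tb_T))$ of a net point with $\Lambda\le c_T^-$. The Lipschitz property of $J$ completes the proof.
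\end{proof}

\section{Concluding reflections}\label{sec:end}

In a regular model, prescribing an error of order $e^{-rb_T}$ determines the best interval, sample by sample, up to $1/\sqrt{Tb_T}$. The remaining freedom is described by \eqref{eq:main}: an endpoint can be tighter on some samples only by being looser on others or by failing more often.

Two questions remain open. We do not know whether the logarithm in Proposition~\ref{prop:lip} is necessary for some Lipschitz costs. Also, for stochastic programs our results concern the optimal value. The cost of a decision selected from the same data, a problem raised at the end of \cite{GS}, is a random target and is not covered here.

\appendix
\section{Auxiliary proofs}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $n(y)=\|y\|^2\wedge T$. Then $n(y_1+y_2)\le4\max_in(y_i)$, so
\[
e^{n(y_1+y_2)/(4C)}\le e^{n(y_1)/C}+e^{n(y_2)/C}.
\]
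Integration against $\nu_1\otimes\nu_2$ gives the first bound in \eqref{eq:joint}. For the second, multiply by the indicator of $\{x\le\ell_{\eta,s}(y_1+y_2)\le x+T^{-1/2}\}$. In the term containing $n(y_i)$, integrate first over the other variable. This contributes a factor of at most $CT^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
The variable $Y=\ell_{\eta,s}(\psi(X_1)-\mu(\eta))$ is centred and has a uniformly bounded exponential moment. Taking total masses in \eqref{eq:LR} gives $\EE_\eta e^{sY}=e^{s^2/2}$. Expanding both sides yields $\omega^2:=\EE_\eta Y^2=1+O(|s|)$. The Berry--Esseen theorem now gives \eqref{eq:BE}. Applied to each half of the sample, it also gives the second hypothesis of Lemma~\ref{lem:split}.

The derivatives of $\psi(x)$ of order at most three form classes that are Lipschitz in a finite-dimensional parameter, with square integrable envelope and Lipschitz constant. By the bracketing maximal inequality \cite[Example 19.7 and Corollary 19.35]{vdV}, a centred sum $\Sigma$ of at most $T$ terms $\psi(X_t)$ satisfies $\EE_\eta\|\Sigma\|\le C\sqrt T$. The summands have uniformly subexponential norms, so Bernstein's inequality in Banach spaces \cite[Chapter 3]{Yur} gives
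\[
\PP_\eta\big(\|\Sigma\|\ge\EE_\eta\|\Sigma\|+u\big)\le\exp\Big(-\frac{u^2}{C(T+u)}\Big),\qquad u\ge0 .
\]
Hence $(\|\Sigma\|^2/T)\wedge T$ has a uniformly bounded exponential moment. Lemma~\ref{lem:split}, applied to the two halves, gives \eqref{eq:joint}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960).
\bibitem{BN} O.~E. Barndorff-Nielsen. Inference on full or partial parameters based on the standardized signed log likelihood ratio. \emph{Biometrika} 73 (1986).
\bibitem{BV} A.~Bennouna and B.~P.~G. Van Parys. Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.
\bibitem{BL} G.~Bissias and E.~Learned-Miller. On the order-conditional optimality of Gaffke's bound. arXiv:2607.22971.
\bibitem{Cover} T.~M. Cover. On the competitive optimality of Huffman codes. \emph{IEEE Trans. Inform. Theory} 37 (1991).
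\bibitem{DBJ} V.~Deep, A.~Bassamboo and S.~Juneja. Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126.
\bibitem{DGN} J.~Duchi, P.~Glynn and H.~Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46 (2021).
\bibitem{Erm} M.~Ermakov. The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. \emph{Electron. J. Stat.} 6 (2012); arXiv:1206.1465.
\bibitem{GS} A.~Ganguly and T.~Sutter. Optimal confidence intervals via moderate deviations theory. arXiv:2305.14496.
\bibitem{Kal} W.~C.~M. Kallenberg. \emph{Asymptotic Optimality of Likelihood Ratio Tests in Exponential Families}. Mathematical Centre Tracts 77, 1978.
\bibitem{LZ} H.~Lam and E.~Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. arXiv:1604.02573.
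\bibitem{Ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\bibitem{Nag} S.~V. Nagaev. More exact statement of limit theorems for homogeneous Markov chains. \emph{Theory Probab. Appl.} 6 (1961).
\bibitem{OZ} J.~Oosterhoff and W.~R. van Zwet. The likelihood ratio test for the multinomial distribution. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} (1972).
\bibitem{Owen} A.~B. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75 (1988).
\bibitem{Pratt} J.~W. Pratt. Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56 (1961).
\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
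\bibitem{VEK} B.~P.~G. Van Parys, P.~Mohajerin Esfahani and D.~Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Sci.} 67 (2021).
\bibitem{Woo} M.~Woodroofe. Large deviations of likelihood ratio statistics with applications to sequential testing. \emph{Ann. Statist.} 6 (1978).
\bibitem{Yur} V.~Yurinsky. \emph{Sums and Gaussian Vectors}. Lecture Notes in Mathematics 1617, Springer, 1995.
\end{thebibliography}

\end{document}
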